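# The Exact Low-Degree Threshold for Clustering with Unknown Weight Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing has been observed to cluster sparse Gaussian similarity data down to the Kesten–Stigum threshold without knowing the parameters. We ask what the threshold becomes when the in-group and out-group weight distributions are only known to lie in a given class. For the symmetric mixture model with $n$ items, $q$ groups and a known pooled weight distribution, we answer this exactly for sums of functions of $D$ measurements, with $D$ even and $\log n\ll D\ll\sqrt n$. For every class, the threshold is where the smallest possible $D$-th moment of the overlap between two random members equals one. Above it, a mixture of weighted path counts finds a partition correlated with the truth. Below it, no such statistic separates the data from noise, or estimates the groups while staying of comparable size on noise. For $K$ equally likely weight values, we obtain explicit phase boundaries and find that, in general, the Kesten–Stigum threshold is reached with $D=O(\log n)$ only if $K=O(\log n)$. For continuous weights with a monotone likelihood ratio, we reach it in polynomial time from the ranks of the weights alone.

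## I. Introduction

In many clustering problems only a few pairs of items are compared, and each comparison returns a noisy similarity. The standard model draws this weight from one distribution if the two items share a group and from another if they do not [2, 3]. When both distributions are known, the benchmark for efficient methods is the Kesten–Stigum threshold $c^*$ on the number $c$ of measurements per item. Spectral methods are proved to reach it in several models with fixed parameters [4, 5].

Shi, Liu and Zhang [1] proposed a method that needs neither distribution. They map the data to a Potts model and run belief propagation, or its linearization, at the spin-glass temperature, which is computed from the pooled weights. On Gaussian mixtures they observe success down to $c^*$. There is a special reason for this, recalled in Sec. II A: their one-parameter family of edge weights contains the optimal one. This raises a general question. *If the weight distributions are only known to lie in some class, where is the threshold?*

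Earlier work treats particular classes. Xu, Massoulié and Lelarge [6] assign random weights to edge labels. Xu, Jog and Loh [7] show that regular unknown densities cost nothing in the error exponent when the signal diverges. Kawamoto [8] argues that many edge types can defeat expectation–maximization. Closest to our question is the work of Lei, Zhang and Zhu [9] on networks with $K$ layers of unknown sign. They locate a low-degree barrier at $\sqrt K$ times the statistical threshold, up to logarithmic factors. Related trade-offs between signal and running time are known for tensor PCA, up to constant or logarithmic factors [10, 11].

In this work we find the threshold, including its constant, for an arbitrary class and for sparse and dense graphs alike. The pooled weight distribution is taken as known. Complexity is measured by the degree of a statistic, the number of measurements that enter each of its terms [12, 13]. The threshold is the value of a minimum-energy problem on the class. A near-minimizer plays two roles: below the threshold it is a hard prior, and above the threshold it tells the algorithm which edge weights to use. Our lower bounds are unconditional statements about statistics of bounded degree. For general algorithms they are only evidence of hardness.

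We build on self-avoiding paths and cycle counts [12, 15, 16], on color coding [17] as used by Hopkins and Steurer [12], and on the low-degree calculation for known parameters [12–14]. Concatenated blocks of bounded size also appear in Li's work on tensor PCA [11]. The new ingredients are a duality between priors and mixtures of edge weights, and a convexity bound that controls the variance of the mixture all the way to the threshold.

Sec. II states and proves the threshold. Sec. III evaluates it for three classes, and Sec. IV discusses its limits. The algorithmic details are in the appendices.

## II. Method

The $n$ items have independent uniform labels $t_i\in\{1,\dots,q\}$, with $q\ge2$. Each pair is measured independently with probability $c/n$, where $0<c\le n$. A measured pair receives a real weight $\omega$ drawn from $P_{\rm in}$ if the labels agree and from $P_{\rm out}$ otherwise. Define the pooled distribution $P$ and the *contrast* $f$ by
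$$
P=\frac{P_{\rm in}+(q-1)P_{\rm out}}{q},\qquad P_{\rm in}=\big(1+(q-1)f\big)P,\qquad P_{\rm out}=(1-f)P .
$$
The possible contrasts are the functions with $\int f\,dP=0$ and $-\frac1{q-1}\le f\le1$. We use the inner product
$$
\langle f,g\rangle=c\int fg\,dP .
$$
With this normalization $\|f\|^2=c/c^*$, so the Kesten–Stigum threshold is $\|f\|^2=1$.

For a pair $e$, let $Y_e$ be its weight, or $\emptyset$ if it was not measured. Functions of the weight are extended by $g(\emptyset)=0$. Put $Q=(1-\frac cn)\delta_\emptyset+\frac cnP$ and $\chi_{ij}=q\mathbf 1\{t_i=t_j\}-1$. Given the labels, the $Y_e$ are independent with laws $(1+\chi_ef)Q$. We write $\mathbb E_f$ for expectation in this model, so that $\mathbb E_0$ describes pure noise.

We have $\chi_{ij}=v(t_i)\cdot v(t_j)$, where $v(1),\dots,v(q)\in\mathbb R^{q-1}$ are the vertices of a regular simplex with $\mathbb Ev=0$ and $\mathbb Evv^{T}=I$. Averaging over $t_j$, for $j\ne i,k$, gives
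$$
\mathbb E_{t_j}\chi_{ij}=0,\qquad \mathbb E_{t_j}\chi_{ij}\chi_{jk}=\chi_{ik}. \tag{1}
$$

The observer knows $q$, $c$, $P$ and a nonempty class $\mathcal F$ containing $f$. Throughout, $q$ and $\varepsilon\in(0,1)$ are fixed, and constants may depend on them. The quantities $c$, $P$, $\mathcal F$ and $D$ may vary with $n$.

### A. Weight functions and their mixtures

Give each edge the weight $g(\omega)$ in the non-backtracking operator. The informative eigenvalue $\langle f,g\rangle$ then competes with a bulk of radius $\|g\|$ [1, 4], so the relevant ratio is
$$
\lambda(g,f)=\langle f,g\rangle^2/\|g\|^2 . \tag{2}
$$
Ref. [1] uses $\eta_\beta(\omega)=(e^{\beta\omega}-1)/(e^{\beta\omega}+q-1)$ at the value $\beta^*$ where $\|\eta_{\beta^*}\|=1$. For two Gaussians with opposite means and equal variances, $dP_{\rm in}/dP_{\rm out}=e^{\beta_0\omega}$ for some $\beta_0$, and hence $f=\eta_{\beta_0}$. At $c=c^*$ this forces $\beta^*=\beta_0$, so the rule selects $f$ itself.

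For a general class we replace $g$ by a mixture. Let $\pi$ be a probability measure on a bounded set of centered functions in $L^2(P)$, not concentrated at zero. For an even integer $D\ge2$, define $a\ge0$, $b>0$ and $\lambda$ by
$$
a^D=\int\langle f,g\rangle^D\,d\pi(g),\qquad b^D=\iint\langle g,g'\rangle^D\,d\pi(g)\,d\pi(g'),\qquad \lambda(\pi,f)=\frac{a^2}{b}. \tag{3}
$$
A point mass gives back Eq. (2). In terms of the kernel
$$
M_\pi(y_1,\dots,y_D)=\int g(y_1)\cdots g(y_D)\,d\pi(g),
$$
we have $a^D=\langle M_\pi,f^{\otimes D}\rangle$ and $b^D=\|M_\pi\|^2$.

### B. The threshold

Define
$$
\boxed{\ \tau_D(\mathcal F)=\inf_{\pi\text{ on }\mathcal F}\Big(\iint\langle f,f'\rangle^D\,d\pi(f)\,d\pi(f')\Big)^{1/D}.\ } \tag{4}
$$
Equivalently, $\tau_D^{D/2}$ is the distance from the origin to the convex hull of $\{f^{\otimes D}:f\in\mathcal F\}$, so finitely supported measures suffice. The number $\tau_D$ is nondecreasing in $D$ and is at most $\inf_{\mathcal F}\|f\|^2$. For a single contrast it equals $c/c^*$.

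A *statistic of degree $D$* is a sum of square-integrable functions, each depending on at most $D$ of the $Y_e$. Examples are the results of $D$ steps of linearized belief propagation with any preset weight functions, and their linear combinations. We say that a statistic $T$

- *detects* $\mathcal F$ if $\mathbb E_fT>\mathbb E_0T$ and $\operatorname{Var}_fT+\operatorname{Var}_0T=o\big((\mathbb E_fT-\mathbb E_0T)^2\big)$, uniformly over $f\in\mathcal F$;
- *recovers* $\mathcal F$ if $\mathbb E_f[\chi_{12}T]\ge\delta\,(\mathbb E_fT^2+\mathbb E_0T^2)^{1/2}>0$ for all $f\in\mathcal F$, with a constant $\delta>0$.

The term $\mathbb E_0T^2$ asks that the estimate not be much larger on noise than on structured data.

**Theorem 1.** *Let $D\ge2$ be even.*

*(a) Suppose $D=o(\sqrt n)$ and $\tau_D(\mathcal F)\ge1+\varepsilon$. Let $\ell$ be the least multiple of $D$ with $(1+\varepsilon/2)^\ell\ge n$. Then there are statistics of degree $\ell$ that detect and recover $\mathcal F$.*

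*(b) Suppose $D=o(n/\log n)$ and $\tau_D(\mathcal F)\le1-\varepsilon$. Then every statistic $T$ of degree $D$ satisfies*
$$
\inf_{f\in\mathcal F}(\mathbb E_fT-\mathbb E_0T)\le C\sqrt{\operatorname{Var}_0T},\qquad \inf_{f\in\mathcal F}\mathbb E_f[\chi_{12}T]\le C\sqrt{\mathbb E_0T^2/n}.
$$
*In particular, it neither detects nor recovers $\mathcal F$.*

For $\log n\ll D\ll\sqrt n$ we have $\ell=D$, so the threshold at degree $D$ is exactly $\tau_D=1$.

Part (a) is also algorithmic. As in [1], the *overlap* of a partition is $(p-1/q)/(1-1/q)$, where $p$ is the fraction of correct labels under the best permutation of the groups.

**Theorem 2.** *Assume the hypotheses of Theorem 1(a), and let $\bar\tau=\sup_{\mathcal F}\|f\|^2$. There is a list of $O(\bar\tau^D)$ weight functions, independent of the data, with the following property. Given the list, a randomized algorithm using $(6\bar\tau)^Dn^{O(1)}$ arithmetic operations distinguishes the data from noise with error probability $o(1)$. It also returns a partition whose expected overlap is at least a positive constant. Both guarantees are uniform over $\mathcal F$.*

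Theorem 1 is proved in the rest of this section, and Theorem 2 in Appendix A.

### C. Choosing the mixture

**Lemma 1.** *Every mixture $\pi$ satisfies $\inf_{\mathcal F}\lambda(\pi,f)\le\tau_D$. Conversely, let $\tau_D>0$ and $0<\delta<1$. There is a list of at most $4\delta^{-2}(\bar\tau/\tau_D)^D$ members of $\mathcal F$ whose empirical measure satisfies $\lambda(\pi,f)\ge(1-\delta)\tau_D$ for all $f\in\mathcal F$.*

*Proof.* For any measure $\pi'$ on $\mathcal F$,
$$
\inf_{\mathcal F}\lambda(\pi,f)^{D/2}=\inf_{\mathcal F}\frac{\langle M_\pi,f^{\otimes D}\rangle}{\|M_\pi\|}\le\frac{\langle M_\pi,M_{\pi'}\rangle}{\|M_\pi\|}\le\|M_{\pi'}\|.
$$
This proves the first claim.

For the second we use the perceptron rule with a margin (compare [18]). Put $\theta=\tau_D^{D/2}$ and $R=\bar\tau^{D/2}$, and start from $S_1=f^{\otimes D}$ for any $f\in\mathcal F$. As long as some $f\in\mathcal F$ has $\langle S_k,f^{\otimes D}\rangle<(1-\delta)\theta\|S_k\|$, set $S_{k+1}=S_k+f^{\otimes D}$. Then
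$$
\|S_{k+1}\|^2\le\|S_k\|^2+2(1-\delta)\theta\|S_k\|+R^2 .
$$
If $\|S_k\|\ge R^2/(\delta\theta)$, the norm grows by at most $(1-\delta/2)\theta$. Otherwise $\|S_{k+1}\|\le2R^2/(\delta\theta)$. Since $S_k/k$ lies in the convex hull,
$$
k\theta\le\|S_k\|\le\frac{2R^2}{\delta\theta}+k(1-\delta/2)\theta .
$$
So the procedure stops with $k\le4R^2/(\delta\theta)^2$. At that point $\lambda(\pi,f)^{D/2}\ge(1-\delta)\theta$ for every $f\in\mathcal F$. ∎

### D. Weighted paths and cycles

We now prove Theorem 1(a). By Lemma 1, we can fix $\pi$ with $\lambda=\lambda(\pi,f)\ge1+\varepsilon/2$ for all $f\in\mathcal F$. Only this property of $\pi$ will be used. Note that $\lambda^\ell\ge n$ and $\ell^2=o(n)$.

Let $W=M_\pi^{\otimes\ell/D}$, a function of $\ell$ variables. For a self-avoiding path or cycle $\gamma$ with successive edges $e_1,\dots,e_\ell$ in the complete graph, put $W_\gamma=W(Y_{e_1},\dots,Y_{e_\ell})$. This is the average product of edge weights along $\gamma$ when a fresh weight function is drawn every $D$ steps. Since the weight functions are centered,
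$$
\mathbb E_f[W_\gamma\mid t]=(a/n)^\ell\prod_{e\in\gamma}\chi_e . \tag{5}
$$

The key estimate concerns partial averages. For a set $S$ of variables, let $W_S$ be obtained from $W$ by taking the inner product with $f$ in every variable outside $S$. For one block with $s$ remaining variables, Hölder's inequality bounds the squared norm by
$$
\iint\langle g,g'\rangle^s\big(\langle f,g\rangle\langle f,g'\rangle\big)^{D-s}\,d\pi\,d\pi\le b^sa^{2(D-s)}=a^{2D}\lambda^{-s}. \tag{6}
$$
Here we used that $D$ is even. Norms multiply over blocks, so
$$
\|W_S\|\le a^\ell\lambda^{-|S|/2}. \tag{7}
$$
Thus the mixture obeys the same bounds as a single weight function with ratio $\lambda$.

**Lemma 2.** *Let $\gamma,\gamma'$ be two paths of length $\ell$ with the same endpoints, or two cycles of length $\ell$ with a common vertex. Suppose that their common vertices and edges form a graph with $s$ edges and $r$ components. Then*
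$$
|\mathbb E_fW_\gamma W_{\gamma'}|\le q^{3r}(a/n)^{2\ell}(n/\lambda)^s .
$$

*Proof.* Expand the density of the $2\ell-s$ observations involved:
$$
\mathbb E_fW_\gamma W_{\gamma'}=\sum_{A\subseteq\gamma\cup\gamma'}\mathbb E\Big[\prod_{e\in A}\chi_e\Big]\;\mathbb E_0\Big[W_\gamma W_{\gamma'}\prod_{e\in A}f(Y_e)\Big]. \tag{8}
$$
Cut $\gamma\cup\gamma'$ at the ends of the common components. This leaves at most $3r$ pieces, each a common segment or a stretch belonging to only one of $\gamma,\gamma'$. Two coinciding cycles count as one piece. An interior vertex of a piece meets no other edge of the union.

By Eq. (1), the first factor in Eq. (8) vanishes unless $A$ is a union of pieces. For a union of $k$ pieces, its absolute value is at most $(q-1)^k$. These absolute values therefore sum to at most $q^{3r}$.

By centering, the second factor vanishes unless $A$ contains every edge that is not common. In that case, integrate out those edges. What remains is $n^{s-2\ell}$ times an inner product, over the $s$ common variables, of two functions of the form $W_S$, with some factors $f$ inserted. Since $|f|\le1$, Cauchy–Schwarz and Eq. (7) bound it by $n^{s-2\ell}a^{2\ell}\lambda^{-s}$. ∎

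Put $\kappa=q^3/(1-1/\lambda)$, which is bounded uniformly over $\mathcal F$.

*Recovery.* Let $F_{uv}=\sum_\gamma W_\gamma$, summed over the $N=(1-o(1))n^{\ell-1}$ paths of length $\ell$ from $u$ to $v$. Set $\mu=N(a/n)^\ell$. Eqs. (1) and (5) give
$$
\mathbb E_f[\chi_{uv}F_{uv}]=(q-1)\mu . \tag{9}
$$

Fix $\gamma$. A different path $\gamma'$ shares with it one component at $u$, one at $v$, and $j\ge0$ others. Prescribe their lengths $s_0,\dots,s_{j+1}\ge0$, with sum $s$. Each of the $j$ inner components has at most $2\ell^2$ choices for its two positions and its orientation. The remaining vertices of $\gamma'$ have at most $n^{\ell-1-s-j}$ choices. Applying Lemma 2 and summing over the lengths gives
$$
\frac1{\mu^2}\sum_{\gamma,\gamma'}|\mathbb E_fW_\gamma W_{\gamma'}|\le(1+o(1))\Big[q^3n\lambda^{-\ell}+\kappa^2\sum_{j\ge0}\Big(\frac{2\kappa\ell^2}n\Big)^j\Big]=O(1). \tag{10}
$$
The first term comes from $\gamma'=\gamma$.

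Under noise, distinct paths are orthogonal. Hence $\mathbb E_0F_{uv}^2=N(b/n)^\ell=(1+o(1))n\lambda^{-\ell}\mu^2$, and $F_{12}$ recovers $\mathcal F$.

*Detection.* Let $T=\sum_\gamma W_\gamma$, summed over the $(1-o(1))n^\ell$ rooted, oriented cycles of length $\ell$. Then $\mathbb E_0T=0$, whereas
$$
\mathbb E_fT=(q-1-o(1))\,a^\ell\ge(1-o(1))\sqrt n\,b^{\ell/2}.
$$
Each edge set occurs $2\ell$ times, so $\mathbb E_0T^2\le2\ell b^\ell$. Vertex-disjoint cycles are independent under $\mathbb E_f$. For a fixed cycle, at most $(2\ell^2)^rn^{\ell-s-r}$ cycles with a different edge set share $r$ components of prescribed lengths with it. Lemma 2 gives
$$
\frac{\operatorname{Var}_fT}{a^{2\ell}}\le2\ell q^3\lambda^{-\ell}+\sum_{r\ge1}\Big(\frac{2\kappa\ell^2}n\Big)^r=o(1). \tag{11}
$$
So $T$ detects $\mathcal F$, which proves Theorem 1(a). By Chebyshev's inequality, the test $T>n^{1/4}b^{\ell/2}$, which does not depend on $f$, has vanishing errors of both kinds. ∎

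### E. Below the threshold

We prove Theorem 1(b). Put $\rho=1-\varepsilon/2$, and choose a finitely supported $\pi$ on $\mathcal F$ with $\iint\langle f,f'\rangle^D\,d\pi\,d\pi\le\rho^D$. By Hölder's inequality, the $k$-th moment is at most $\rho^k$ for every $k\le D$.

Let $\zeta$ be $1$ or $\chi_{12}$. For a set $A$ of pairs, write $\chi_A=\prod_{e\in A}\chi_e$ and $f_A=\prod_{e\in A}f(Y_e)$. Given the labels, the likelihood ratio is $\sum_A\chi_Af_A$. Under noise, a statistic $T$ of degree $D$ is orthogonal to $f_A$ when $|A|>D$. Therefore
$$
\int\mathbb E_f[\zeta T]\,d\pi(f)=\mathbb E_0[TL],\qquad L=\sum_{|A|\le D}\mathbb E[\zeta\chi_A]\int f_A\,d\pi(f).
$$
Distinct sets $A$ give orthogonal terms, so
$$
\mathbb E_0L^2\le\sum_{|A|\le D}\big(\mathbb E[\zeta\chi_A]\big)^2(\rho/n)^{|A|}. \tag{12}
$$

The class has now disappeared, and we can argue as for known parameters [14]. Let primes denote an independent copy of the labels, and put
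$$
Z=\frac1n\sum_{i,j=1}^n\chi_{ij}\chi'_{ij}=\Big|\frac1{\sqrt n}\sum_iv(t_i)\otimes v(t'_i)\Big|^2,\qquad \Phi(z)=\sum_{k\le D}\frac{(\rho z/2)^k}{k!}.
$$
When $\mathbb E[\zeta\zeta'\Phi(Z)]$ is expanded into monomials, each expectation is a square. Each set of $k$ pairs occurs $2^kk!$ times in $Z^k$. Hence Eq. (12) is at most $\mathbb E[\zeta\zeta'\Phi(Z)]$. For $\zeta=\chi_{12}$, symmetry among the pairs bounds this by $\mathbb E[Z\Phi(Z)]/(n-1)$.

It remains to show that $\mathbb E[(1+Z)\Phi(Z)]=O(1)$. The vectors $v(t_i)\otimes v(t_i')$ are independent, bounded and centered, with identity covariance in a fixed dimension. Fix $\rho'\in(\rho,1)$. Bernstein's inequality on a finite net of directions gives constants $C,\delta>0$ with
$$
\mathbb P(Z>z)\le Ce^{-\rho'z/2}\qquad(0\le z\le\delta n).
$$
On $Z\le\delta n$, the bound $\Phi(Z)\le e^{\rho Z/2}$ gives a bounded contribution. Since $Z\le q^2n$ always, the rest contributes at most $e^{O(D\log n)-\rho'\delta n/2}=o(1)$.

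Thus $\mathbb E_0L^2$ is $O(1)$ for $\zeta=1$ and $O(1/n)$ for $\zeta=\chi_{12}$. Cauchy–Schwarz, applied to $T-\mathbb E_0T$ and to $T$ respectively, finishes the proof. ∎

## III. Applications

### A. Weights with $K$ values

Let $V$ be a $k$-dimensional space of centered functions, $\Pi$ the projection onto it, and $\pi$ the uniform measure on its unit sphere. The $D$-th moment of one coordinate on that sphere is
$$
m_{D,k}=\prod_{j=0}^{D/2-1}\frac{2j+1}{k+2j}.
$$
In Eq. (3) we then have $b=m_{D,k}^{1/D}$ and $a=\|\Pi f\|\,b$. Concavity of the logarithm gives $2\sum_j\log(2j+1)\ge\int_0^D\log y\,dy$. Monotonicity gives $2\sum_j\log(k+2j)\le\int_0^D\log(k+y)\,dy$. Hence
$$
\lambda(\pi,f)=\|\Pi f\|^2m_{D,k}^{1/D}\ge\|\Pi f\|^2\phi(D/k),\qquad \phi(x)=\sqrt{\frac{x}{(1+x)^{1+1/x}}}. \tag{13}
$$
The function $\phi$ increases from $0$ to $1$, and $\phi(x)\sim\sqrt{x/e}$ as $x\to0$.

**Corollary 1.** *Let $P$ be supported on $K$ values, and let $\mathcal F$ consist of all contrasts with $\|f\|^2\ge\tau$. Then $\tau_D\ge\tau\phi(D/K)$.*

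*If $P$ is uniform, $K,D\to\infty$ and $c\ge q^2\tau$, then $\tau_D\le(1+o(1))\,\tau\sqrt{D/(eK)}$. If in addition $D/K\to0$ or $c/\tau\to\infty$, then*
$$
\tau_D=(1+o(1))\,\tau\,\phi(D/K).
$$

*Proof.* The lower bound follows from Eq. (13) and Lemma 1.

For the first upper bound, take $K$ independent signs $\xi$, conditioned on their mean satisfying $|\bar\xi|\le K^{-1/4}$. This event has probability at least $1/2$. Then
$$
f=\sqrt{\tau/c}\;(\xi-\bar\xi)/\sqrt{1-\bar\xi^{\,2}}
$$
lies in $\mathcal F$ for large $K$. We have $\langle f,f'\rangle=(1+o(1))\frac\tau K\sum_k\xi_k(\xi'_k-\bar\xi')$. By Khintchine's inequality, its $D$-th moment is at most $4(1+o(1))^D\tau^D(D-1)!!\,K^{-D/2}$. Stirling's formula gives the bound, and also the equality when $D/K\to0$.

Passing to subsequences, it remains to treat $c/\tau\to\infty$ with $D/K$ bounded below. Center and rescale a standard Gaussian vector in $\mathbb R^K$ to get a uniform centered $f$ with $\|f\|^2=\tau$. Put $H=\sqrt{c/\tau}/q$, which tends to infinity. With probability $e^{-o(K)}$, all the Gaussian coordinates are at most $H/4$ in absolute value. Given this, their empirical variance is at least $1/4$ with probability tending to one, and then $|f|\le1/q$, so $f\in\mathcal F$. Conditioning the uniform measure on $\mathcal F$ therefore gives
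$$
\tau_D^D\le e^{o(K)}\tau^Dm_{D,K-1}.
$$
Finally, $m_{D,K-1}^{1/D}\sim\phi(D/K)$ by Stirling's formula. ∎

For uniform $P$, with $K\to\infty$, $c/\tau\to\infty$ and $\log n\ll D\ll\sqrt n$, the phase boundary is therefore
$$
\tau^2=\frac{(1+x)^{1+1/x}}{x},\qquad x=\frac DK. \tag{14}
$$
For example, at twice the Kesten–Stigum threshold the critical degree is $(1+o(1))K$. More generally, for uniform $P$, fixed $\tau>1$ and $c\ge q^2\tau$, statistics of degree $O(\log n)$ succeed if and only if $K=O(\log n)$.

The spherical mixture needs no precomputed list (Appendix A). It gives a polynomial-time algorithm for $\tau\ge1+\varepsilon$ when $K=O(\log n)$. It also does so for every $K$ when $\tau\ge\max(1+\varepsilon,\varepsilon\sqrt K)$, because a constant $D$ then suffices.

A mixture can succeed even when none of its members has ratio above one. By Hoeffding's inequality, a single $g$ has $\lambda(g,f)>1$ for a fraction $O(e^{-K/(3\tau)})$ of the sign contrasts above. For large fixed $\tau$, Lemma 1 handles all of them with a list of only $\tau^{O(K/\tau^2)}$ functions. For most of these contrasts, every function on that list fails the spectral criterion.

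### B. Scrambled weights on sparse graphs

The threshold can also be computed at fixed $c$. Suppose that the observer knows how informative the weight values are, but not which value is which.

**Corollary 2.** *Fix $c$ and a centered law $\nu$ with rational masses on a finite subset of $[-\frac1{q-1},1]$, such that $c\int y^2d\nu>1$. Let $P$ be uniform on $K$ values, and let $\mathcal F$ consist of the contrasts with histogram $\nu$. Set*
$$
x^*=\inf\frac{I(X;X')}{\log\big(c\,|\mathbb EXX'|\big)},
$$
*where $I$ is mutual information and the infimum is over couplings of $\nu$ with itself having $c|\mathbb EXX'|>1$. Suppose $\log n\ll K\ll\sqrt n$ and $D/K\to x\in(0,\infty)$. Then statistics of degree $D$ can detect and recover $\mathcal F$ if $x>x^*$, and can do neither if $x<x^*$.*

*Proof.* Let $\pi$ be uniform on $\mathcal F$. By permutation symmetry, $a=b$ for every $f\in\mathcal F$. Lemma 1 and Eq. (4) then give $\tau_D=b$.

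Two independent members of $\mathcal F$ have a given attainable joint histogram with probability $\exp(-KI(X;X')+O(\log K))$. There are polynomially many such histograms, and they become dense among the couplings. Hence
$$
\tau_D\to\max_{(X,X')}c\,|\mathbb EXX'|\,e^{-I(X;X')/x}.
$$
The maximum exceeds $1$ if $x>x^*$. If $x<x^*$, every coupling gives a value below $1$; for $c|\mathbb EXX'|=1$ this holds because such a coupling has $I>0$. Compactness and Theorem 1 finish the proof. ∎

The formula divides the information that must be guessed about the contrast by the logarithmic gain per edge that the guess provides.

### C. Monotone similarities

For a genuine similarity, a larger weight is stronger evidence for a common group. This means that $f$ is nondecreasing. In this class no preset weight function has ratio above one all the way down to the threshold, but a mixture does.

**Corollary 3.** *Let $P$ be continuous.*

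*(a) If $c>q^2\tau$, then for every nonzero $g\in L^2(P)$ there is a nondecreasing contrast with $\|f\|^2=\tau$ and*
$$
\lambda(g,f)\le\frac{2\tau}{\log\big(c/(q^2\tau)\big)}.
$$
*This applies in particular to $g=\eta_{\beta^*}$.*

*(b) There is a randomized polynomial-time algorithm, given only $q$, $\varepsilon$, $c$, the graph and the ranks of the weights, whose expected overlap is at least a positive constant. This holds uniformly over $c\le n$, over $P$, and over nondecreasing contrasts with $\|f\|^2\ge1+\varepsilon$.*

*Proof.* A change of variables makes $P$ uniform on $[0,1]$.

(a) Let $h_s$ equal $-e^{-s/2}$ below the point $e^s/(1+e^s)$ and $e^{s/2}$ above it. Then $\int h_s=0$ and $\int h_sh_{s'}=e^{-|s-s'|/2}$. The function $\sqrt{\tau/c}\,h_s$ is a contrast for $|s|\le J=\log(c/(q^2\tau))$. The kernel $e^{-|s-s'|/2}$ has operator norm at most $4$, so
$$
\int_{-J}^J\Big(\int gh_s\Big)^2ds\le4\int g^2 .
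$$
Some $s$ therefore has $(\int gh_s)^2\le\frac2J\int g^2$.

(b) First suppose that $P$ is known, and fix a small $\delta>0$. Cut $[0,1]$ at the points $x_k=\frac12(1+\delta)^{-k}$ and $1-x_k$, for $k\ge0$, stopping once $x_k\le\delta/c$. This gives $K=O(\log n)$ cells. Let $\Pi$ average over each cell. We claim that
$$
\|f-\Pi f\|^2\le4\delta\|f\|^2 . \tag{15}
$$

Rescale $f$ to a function $h$ with $\int h^2=1$. Since $|h|\le\sqrt c$, the two end cells contribute at most $2\delta$ to $\int(h-\Pi h)^2$. Let $u=h-h(\frac12)$. The cell $[x_{k+1},x_k]$ has length $\delta x_{k+1}$, and the squared oscillation of $h$ on it is at most $u(x_{k+1})^2-u(x_k)^2$. Because $u^2$ is nonincreasing on $[0,\frac12]$,
$$
\sum_k\delta x_{k+1}\big(u(x_{k+1})^2-u(x_k)^2\big)\le\delta\int_0^{1/2}u^2 .
$$
The right half is treated in the same way. A median lies within one standard deviation of the mean, so $\int u^2\le2$. This proves Eq. (15).

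Now use the spherical mixture on the centered step functions. By Eqs. (13) and (15),
$$
\lambda\ge(1-4\delta)\,\phi(D/K)\,(1+\varepsilon).
$$
This exceeds $1+\varepsilon/2$ when $\delta$ is small and $D$ is a large constant multiple of $K$. Appendix A then gives a polynomial-time algorithm. Appendix B removes the knowledge of $P$. ∎

## IV. Conclusions and discussions

For the symmetric mixture model with a known pooled distribution, one number describes the cost of not knowing the contrast. In the range $\log n\ll D\ll\sqrt n$, statistics of degree $D$ succeed above $\tau_D=1$ and fail below it. The aim of Ref. [1], to reach the Kesten–Stigum threshold efficiently without the parameters, can be met for all continuous monotone similarities. It cannot in general be met by statistics of logarithmic degree once there are many more than $\log n$ unordered weight values.

Three limitations remain. First, Theorem 1(b) does not cover all algorithms, and its exact constants concern degree, not running time. Second, our recovery bound is normalized under noise as well as under the planted model. We have not proved the version normalized under the planted model alone, which Sohn and Wein [19] obtained for the block model with known parameters. Third, we obtain a positive overlap but do not determine the best possible one.

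## References

[1] C. Shi, Y. Liu and P. Zhang, Weighted community detection and data clustering using message passing, arXiv:1801.09829 (2018).

[2] S. Heimlicher, M. Lelarge and L. Massoulié, Community detection in the labelled stochastic block model, arXiv:1209.2910 (2012).

[3] A. Saade, M. Lelarge, F. Krzakala and L. Zdeborová, Clustering from sparse pairwise measurements, ISIT (2016).

[4] L. Stephan and L. Massoulié, Non-backtracking spectra of weighted inhomogeneous random graphs, Math. Stat. Learn. **5** (2022).

[5] D. Dong and T. McKenzie, Bethe Hessian recovery through the Kesten–Stigum regime, arXiv:2610.41802 (2026).

[6] J. Xu, L. Massoulié and M. Lelarge, Edge label inference in generalized stochastic block models, COLT (2014).

[7] M. Xu, V. Jog and P.-L. Loh, Optimal rates for community estimation in the weighted stochastic block model, Ann. Statist. **48** (2020).

[8] T. Kawamoto, Algorithmic infeasibility of community detection in higher-order networks, arXiv preprint (2017).

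[9] J. Lei, A. R. Zhang and Z. Zhu, Computational and statistical thresholds in multi-layer stochastic block models, Ann. Statist. **52** (2024).

[10] A. S. Wein, A. El Alaoui and C. Moore, The Kikuchi hierarchy and tensor PCA, FOCS (2019); P. K. Kothari and J. Xu, Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices, arXiv preprint (2025).

[11] Z. Li, A smooth computational transition in tensor PCA, arXiv preprint (2025).

[12] S. B. Hopkins and D. Steurer, Efficient Bayesian estimation from few samples: community detection and related problems, FOCS (2017).

[13] D. Kunisky, Low coordinate degree algorithms II: categorical signals and generalized stochastic block models, arXiv preprint (2024).

[14] A. S. Bandeira, J. Banks, D. Kunisky, C. Moore and A. S. Wein, Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs, COLT (2021).

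[15] L. Massoulié, Community detection thresholds and the weak Ramanujan property, STOC (2014).

[16] E. Mossel, J. Neeman and A. Sly, Reconstruction and estimation in the planted partition model, Probab. Theory Relat. Fields **162**, 431 (2015).

[17] N. Alon, R. Yuster and U. Zwick, Color-coding, J. ACM **42**, 844 (1995).

[18] W. Krauth and M. Mézard, Learning algorithms with optimal stability in neural networks, J. Phys. A **20**, L745 (1987).

[19] Y. Sohn and A. S. Wein, Sharp phase transitions in estimation with low-degree polynomials, STOC (2025).

## Appendix A: Deriving the algorithm of Theorem 2

*Evaluating the sums.* Color the items independently with $\ell+1$ colors. A given path or cycle has distinct colors with probability $p\ge e^{-\ell-1}$. Take $\lceil ne^{\ell+1}\rceil$ independent colorings, and let $w_\gamma$ be the fraction in which $\gamma$ has distinct colors, divided by $p$. Then $\mathbb Ew_\gamma=1$ and $|\operatorname{Cov}(w_\gamma,w_{\gamma'})|\le1/n$.

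Replace $W_\gamma$ by $w_\gamma W_\gamma$. The means are unchanged, and each second moment changes by at most $\frac1n\sum_{\gamma,\gamma'}|\mathbb EW_\gamma W_{\gamma'}|$. The estimates of Sec. II D bound these absolute values, and disjoint cycles contribute the product of their means. So the conclusions of that section remain valid.

For one coloring, the sum over paths or cycles with distinct colors is computed by dynamic programming. A state records the first vertex, the current vertex, the set of colors used and the current weight function. After every $D$ steps we average over the weight function. With a list of $m$ functions, the total cost is $m(2e)^\ell n^{O(1)}$. Lemma 1 and $\ell\le D+O(\log n)$ give the stated running time.

For the spherical mixture, write $g$ in an orthonormal basis of $V$. The product along a block is a polynomial in the $k$ coordinates of $g$. We carry its coefficients and integrate over the sphere at the end of the block. This replaces $m$ by a polynomial in $\binom{k+D}{D}$.

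*Rounding.* Let $X_v=F_{1v}/\mu$ for $v\ne1$, and $X_1=0$. Put $\sigma^2=\frac1n\sum_vX_v^2$ and $z=X/\sigma$, with $z=0$ if $\sigma=0$. The vector $z$ can be computed without knowing $\mu$. Let $U=\frac1n\sum_vz_v\chi_{1v}$.

Eqs. (9) and (10) give $\mathbb E[\sigma U]\ge\frac12$ and $\mathbb E\sigma^2=O(1)$. Since $|U|\le q$, Cauchy–Schwarz gives $\mathbb E|U|\ge\delta_1$ for a constant $\delta_1>0$.

Set $H=2q/\delta_1$. Let $y_v=z_v/H$ if $|z_v|\le H$, and $y_v=0$ otherwise. Because $\frac1n\sum_v|z_v|\mathbf 1\{|z_v|>H\}\le1/H$,
$$
\mathbb E\Big|\frac1n\sum_vy_v\chi_{1v}\Big|\ge\frac{\delta_1}{2H}.
$$
Give item $v$ label $1$ with probability $(1+y_v)/q$, label $2$ with probability $(1-y_v)/q$, and each other label with probability $1/q$.

Write $\bar y_k=\frac1n\sum_{t_v=k}y_v$. A permutation sending labels $1,2$ to $k,k'$ has expected agreement $\frac1q(1+\bar y_k-\bar y_{k'})$, given $y$ and the true labels. Also,
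$$
\frac1n\sum_vy_v\chi_{1v}=\sum_k(\bar y_{t_1}-\bar y_k).
$$
Choosing the best pair $k\ne k'$ shows that the expected overlap is at least $\delta_1/(2Hq^2)$. ∎

## Appendix B: Working from the ranks in Corollary 3

Constants here may depend on $\delta$. Set aside two sets of $\lfloor\delta n\rfloor$ items, which will receive random labels. The other items form an instance of the model with $c'\ge(1-2\delta)c$ measurements per item, independent of the observations inside the two sets.

By Eq. (1), the observations inside each set are pairwise independent with law $Q$. So the number of weights in an interval of mass $p$ has variance at most its mean, which is of order $cnp$.

From the first set, take the empirical quantiles at the levels $x_k$ and $1-x_k$ as cut points. There are $O(\log n)$ levels, and each $x_k$ is at least a constant times $1/c$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ all the true tail masses are within a factor $1+o(1)$ of their targets. The proof of Eq. (15) then gives the same bound with $5\delta$ in place of $4\delta$. Every cell has mass at least a constant times $1/c$.

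From the second set, let $\hat P(I)$ be the number of weights in cell $I$ divided by the expected total number of weights. The quantity
$$
\Delta=\sum_I\frac{(\hat P(I)-P(I))^2}{P(I)}
$$
has mean $O(K/(cn))$, so $c\Delta\le n^{-1/2}$ with probability $1-o(1)$. On this event $\hat P(I)/P(I)=1+o(1)$ for all cells. We condition on both events.

Let $\pi$ be uniform on the step functions with $\int g\,d\hat P=0$ and $c'\int g^2d\hat P=1$. This mixture uses only the ranks and $c$. Inner products now refer to $c'$ and the true $P$. Replacing $P$ by $\hat P$ changes the inner product of two step functions by $o(1)$ times the product of their norms. Hence $b\le1+o(1)$ and $a\ge(\phi(D/K)-o(1))\|\Pi f\|$, so
$$
\lambda\ge(1-2\delta)(1-5\delta)\,\phi(D/K)^2(1+\varepsilon)-o(1).
$$
This again exceeds $1+\varepsilon/2$ for small $\delta$ and suitable $D=O(\log n)$.

The functions $g$ are no longer exactly centered, but Cauchy–Schwarz gives
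$$
|\langle1,g\rangle|\le\|g\|\sqrt{c\Delta}=o(1),
$$
which is at most $a$. Centering entered the planted-model analysis of paths in two places. Eq. (9) still holds, because $\mathbb E[\chi_{uv}\chi_A]=0$ for every proper subset $A$ of a path from $u$ to $v$. In Lemma 2, an edge that is not common may now be integrated against $1$ instead of $f$. In Eq. (6) this replaces some factors $\langle f,g\rangle\langle f,g'\rangle$ by $\langle1,g\rangle\langle1,g'\rangle$, which is at most $a^2$ in absolute value. The bound is therefore unchanged, and so are Lemma 2 and Eq. (10). The rounding of Appendix A completes the proof. ∎
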